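# A Short Proof for Approximately Efficient Online Mechanism Design

Claude

*Autonomous unpublished manuscript*

## Abstract

An online mechanism makes decisions for self-interested agents who arrive over time. Parkes, Singh and Yanovsky showed that when the online VCG mechanism computes its decisions and payments by sparse sampling, it is $\epsilon$-efficient in a $4\epsilon$-Bayesian-Nash equilibrium, at a cost that does not depend on the number of states. We give a short proof of this theorem that includes the analysis of sparse sampling. The proof follows one function, the mean of the sampled value estimate. This mean is at least the optimal value, and it nearly satisfies the Bellman equation of the implemented policy. Summing over time yields both efficiency and incentive compatibility. For an explicit sampling width, the same argument improves $4\epsilon$ to $\epsilon$.

## 1 Introduction

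Online mechanism design asks how a center can make good sequential decisions when agents hold private information about their values and about when they are present. Building on work of Friedman and Parkes [3], Parkes and Singh [9] modeled the problem as a Markov decision process (MDP). Their online Vickrey-Clarke-Groves (VCG) mechanism implements an optimal policy in Bayesian-Nash equilibrium (BNE), but it requires an exact solution of the MDP. Parkes, Singh and Yanovsky [10] substituted the sparse-sampling algorithm of Kearns, Mansour and Ng [7]. Their main theorem is that the resulting mechanism is $\epsilon$-efficient and has truthful reporting as a $4\epsilon$-BNE.

The proof in [10], which is the only earlier one we know, has two layers. The first is imported from [7]. It controls the probability of a large error by induction over the sampled tree, and converts this into separate guarantees for the policy and for the mean estimate. The second layer introduces an auxiliary *delayed* VCG mechanism, which uses a counterfactual run without each agent. It proves an equilibrium result for that mechanism, and then compares the payments of the two mechanisms from above and below.

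In this paper we replace both layers with one lemma about a single node of the tree and a telescoping sum. The idea is to compare the sampled estimate with its own mean $W$, rather than with the optimal value. The errors at a node are then exactly centered, however inaccurate its subtrees are, so no failure probabilities need to be tracked. Moreover, an agent's expected VCG discount is exactly the jump in $W$ caused by its report, so no auxiliary mechanism is needed. We use only the Bellman optimality equation, Jensen's inequality and Hoeffding's lemma.

The ingredients have earlier sources. The upward bias of sampled trees was observed by Broadie and Glasserman [2] for optimal stopping and by Shapiro [12] for stochastic programs. The bound on an expected maximum is textbook material [1, Section 2.5]. Summing the Bellman errors of an optimistic value function is common in reinforcement learning; see Jiang et al. [6]. Rewriting an agent's utility as total welfare goes back to Groves [4], and is used for the exact online mechanism in [8, 9]. Our contribution is to apply these ideas to $W$, where a single inequality governs both the planning error and the gain from a false or late report.

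## 2 Preliminaries

We work in the model of [10].

**Online Mechanism Design.** The center makes decisions $k=(k_1,\dots,k_T)$ in periods $1,\dots,T$. Agent $i$ has a private type $\theta_i=(a_i,l_i,v_i)$, consisting of an arrival period, a departure period and a valuation. Its value accrued through period $t$ is $v_i(k_{\le t})$, and value accrues only during $[a_i,l_i]$. Types come from a known distribution. An agent who pays $p$ has utility $v_i(k)-p$, and maximizes the expectation of this quantity.

Each agent submits one report $\hat\theta_i=(\hat a_i,\hat l_i,\hat v_i)$, in period $\hat a_i\ge a_i$. It can therefore delay its arrival as well as misstate its departure and valuation.

**The Induced MDP.** The state $h_t$ lists the reports through period $t$ and the decisions before period $t$. States containing false reports, or with a report deleted, are included. In state $h$ the center chooses from a nonempty set $K(h)$ of at most $n$ decisions, where $n\ge2$. The reward is the reported value accrued in the period:
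$$R(h_t,k_t)=\sum_{j\text{ reported in }h_t}\big[\hat v_j(k_{\le t})-\hat v_j(k_{\le t-1})\big].$$
Let $R_{\max}>0$ bound $|R|$. The next state, whose law is $P(\cdot\mid h_t,k_t)$, is formed by appending $k_t$ and the types of the new arrivals.

Write $V^\pi(h)$ for the expected total reward of policy $\pi$ from $h$ onwards. All value functions vanish in period $T+1$. The optimal value satisfies
$$V^*(h)=\max_{k\in K(h)}\Big\{R(h,k)+E_{h'\sim P(\cdot\mid h,k)}V^*(h')\Big\},\tag{1}$$
and no policy earns more in expectation, even with memory and randomization [11]. A policy $\pi$ is *$\epsilon$-efficient* if $V^\pi\ge V^*-\epsilon$ in every state.

We make explicit two features of the model.

- **Independent arrivals.** Given the past, the law of a period's arrivals does not depend on earlier types or reports. It may depend on the period and on earlier decisions.
- **Feasibility.** With the other reports fixed, a decision sequence that is feasible when an agent misreports is also feasible when it is truthful. This is automatic when the feasible sets do not depend on reports.

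Both are implicit in the proof of Lemma 2 of [10]. The first is used there to equate the expected reward of a run without agent $i$ with the MDP value of the state without its report. The second is used to say that no misreport induces a better policy than the optimal one. Section 5 shows that the theorem is false if either is dropped.

## 3 Solving Large MDPs by Sparse Sampling

The sparse-sampling algorithm [7] has a *width* $m\ge1$. On a state of period $T+1$ it returns $\hat V=0$. On any other state $h$, it draws $m$ independent successors $h_{k,1},\dots,h_{k,m}$ from $P(\cdot\mid h,k)$ for each $k\in K(h)$. It calls itself independently on each successor and computes
$$\hat Q(h,k)=R(h,k)+\frac1m\sum_{j=1}^m\hat V(h_{k,j}),\qquad \hat V(h)=\max_{k\in K(h)}\hat Q(h,k).$$
It returns $\hat V(h)$ and a maximizing decision $\tilde\pi(h)$. Running it afresh in each period defines the stochastic policy $\tilde\pi$.

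The recursion tree has depth at most $T$ and branching at most $nm$. With unit cost for sampling a transition, a call therefore takes time $O((nm)^T)$, whatever the number of states.

Define the means
$$W(h)=E\,\hat V(h),\qquad Q(h,k)=E\,\hat Q(h,k)=R(h,k)+E_{h'\sim P(\cdot\mid h,k)}W(h').$$
These are used only in the analysis.

**Lemma 1** *Let $\delta=TR_{\max}\sqrt{2\ln n/m}$. In every state $h$ of a period $t\le T$:*

- *(Optimism) $W(h)\ge V^*(h)$.*
- *(One-Step Bound) $W(h)\le E\,Q(h,\tilde\pi(h))+\delta$.*

**Proof:** We have $W(h)=E\max_k\hat Q(h,k)\ge\max_kQ(h,k)$. Comparing with (1), backward induction gives optimism.

For the second claim, put $Z_k=\hat Q(h,k)-Q(h,k)$. Since $\hat V(h)=\hat Q(h,\tilde\pi(h))$,
$$W(h)-E\,Q(h,\tilde\pi(h))=E\,Z_{\tilde\pi(h)}\le E\max_kZ_k .$$
Every estimate $\hat V$ lies in $[-B,B]$, where $B=TR_{\max}$. Thus $Z_k$ is an average of $m$ independent mean-zero variables, each confined to an interval of length $2B$. Hoeffding's lemma [5] states that such a variable $X$ satisfies $Ee^{\lambda X}\le e^{\lambda^2B^2/2}$ for all real $\lambda$. Hence $Ee^{\lambda Z_k}\le e^{\lambda^2B^2/(2m)}$. For $\lambda>0$, Jensen's inequality gives
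$$E\max_kZ_k\le\frac1\lambda\ln\sum_kEe^{\lambda Z_k}\le\frac{\ln n}{\lambda}+\frac{\lambda B^2}{2m}.$$
At $\lambda=\sqrt{2m\ln n}/B$ the right side equals $\delta$. ∎

For $\epsilon>0$, let
$$m_\epsilon=\left\lceil 2T^4R_{\max}^2\ln n\,/\,\epsilon^2\right\rceil,$$
so that $T\delta\le\epsilon$ whenever $m\ge m_\epsilon$.

**Corollary 1** *If $m\ge m_\epsilon$, then $V^{\tilde\pi}\le V^*\le W\le V^{\tilde\pi}+\epsilon$ in every state.*

**Proof:** Only the last inequality remains to be shown. Along a run of $\tilde\pi$, the one-step bound gives $E\,W(h_t)\le E[R(h_t,k_t)+W(h_{t+1})]+\delta$. Sum this over the remaining periods. ∎

## 4 Approximate Efficiency in Equilibrium

We now define the mechanism and the equilibrium notion of [10].

**Definition 1** *(approximate online VCG mechanism) The mechanism follows $\tilde\pi$ on the reported states. Let $h$ be the state in the period of agent $i$'s report, and let $h\setminus i$ be that state with the report deleted. Agent $i$ pays*
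$$p_i=\hat v_i(k)-D_i,\qquad\text{with discount}\quad D_i=\hat V(h)-\hat V(h\setminus i).$$
*The payment can be collected as soon as the total reported value $\hat v_i(k)$ is determined.*

The mechanism calls the algorithm once per period and at most twice more per agent. Each call draws its samples after the reports of the relevant period have been made.

**Definition 2** *(approximate BNE) Truthful reporting is an $\eta$-BNE if, when the other agents are truthful, no agent can raise its expected utility by more than $\eta$ by misreporting. This must hold for every type and every history up to the agent's arrival. Expectations are over later arrivals and the mechanism's samples.*

The proof of incentive compatibility repeats the sum in Corollary 1, with the agent's report inserted along the way. It even allows the agent to choose the time and content of its report after watching the run.

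**Theorem 1** *If $m\ge m_\epsilon$, then truthful reporting is an $\epsilon$-BNE of the approximate online VCG mechanism.*

**Proof:** Let agent $i$ arrive in period $a$, and let $h^*$ be the state of that period if it reports truthfully. Fix any strategy for $i$, with the other agents truthful, and let $b\ge a$ be the possibly random period of its report. Let $h_t$ and $k_t$ be the resulting states and decisions. Put $g_b=h_b\setminus i$, and $g_t=h_t$ for $t\ne b$. Thus $g_t$ is the state of period $t$ just before $i$ acts. In particular, $g_a=h^*\setminus i$ under every strategy.

By independence of arrivals, $g_{t+1}$ has law $P(\cdot\mid h_t,k_t)$ given the run through period $t$. The one-step bound therefore gives
$$E\,W(h_t)\le E\big[R(h_t,k_t)+W(g_{t+1})\big]+\delta .\tag{2}$$
Sum over $t=a,\dots,T$. Since $W(g_{T+1})=0$ and $h_t=g_t$ except at $t=b$, we obtain
$$E\big[W(h_b)-W(g_b)\big]\le E\sum_{t=a}^TR(h_t,k_t)-W(g_a)+\epsilon .\tag{3}$$
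The left side is $E\,D_i$, because the discount is sampled after the report. So the agent's expected utility $U=E[v_i(k)-\hat v_i(k)+D_i]$ satisfies
$$U\le E\Big[v_i(k)-\hat v_i(k)+\sum_{t=a}^TR(h_t,k_t)\Big]-W(g_a)+\epsilon .$$

Agent $i$'s report contributes exactly $\hat v_i(k)$ to the sum of rewards. The bracket is therefore the *true* value accrued by all agents from period $a$ onwards. A planner starting at $h^*$ can earn this amount by simulating the agent's strategy and the mechanism: it faces the same law of arrivals, and the simulated decisions are available to it by feasibility. Hence the bracket has expectation at most $V^*(h^*)$. By optimism,
$$U\le V^*(h^*)-W(g_a)+\epsilon\le W(h^*)-W(g_a)+\epsilon .$$
A truthful agent's utility is its discount, whose expectation is exactly $W(h^*)-W(g_a)$. ∎

Corollary 1 and Theorem 1 give $\epsilon$-efficiency in an $\epsilon$-BNE at width $m_\epsilon$. The width is not given explicitly in [10], which relies on two properties of it: $|V^*-V^{\tilde\pi}|\le\epsilon$ and $|V^*-W|\le\epsilon$ in every state. Call any such width *$\epsilon$-accurate*. The following statement covers every choice of this kind, including any below $m_\epsilon$.

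**Theorem 2** *(Parkes, Singh & Yanovsky [10, Theorems 2 and 3]) For every $\epsilon>0$ there is an $\epsilon$-accurate width $m$, polynomial in $n$, $T$, $R_{\max}$ and $1/\epsilon$, with which each decision and payment takes time $O((nm)^T)$. For every $\epsilon$-accurate width, the approximate online VCG mechanism is $\epsilon$-efficient and has truthful reporting as a $4\epsilon$-BNE.*

**Proof:** The width $m_\epsilon$ is $\epsilon$-accurate by Corollary 1, and the running time was counted in Section 3.

Now take any $\epsilon$-accurate width. Efficiency is immediate. Optimism holds for all widths, so $0\le W-V^{\tilde\pi}\le2\epsilon$. By its Bellman equation, $V^{\tilde\pi}$ satisfies (2) in place of $W$ with no error term, and hence also (3) with no error term. Changing $V^{\tilde\pi}$ back to $W$ raises the left side of (3) by at most $2\epsilon$ and lowers the right side by at most $2\epsilon$. Thus (3) holds with $4\epsilon$ in place of $\epsilon$, and the rest of the proof of Theorem 1 applies unchanged. ∎

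## 5 Two Examples

These examples are not part of the proof. They show that neither modeling condition of Section 2 can be omitted from the theorem. All transitions in them are deterministic, so sparse sampling is exact at every width.

**Dependent Arrivals.** There are two periods, one item, and exactly one agent. The agent is equally likely to arrive in either period, stays until the end, and values the item at 1. If period 1 has no report, the model predicts an arrival in period 2 with certainty. An agent who arrives and reports in period 1 thus has utility $1-1=0$. By waiting until period 2 it obtains $1-0=1$.

**Reports that Create Decisions.** There is one period and one agent, with $v(x)=0$ and $v(y)=1$. Only $x$ is feasible after the truthful report or no report, while only $y$ is feasible after a certain false report. The payment is zero after either report, so lying gains 1.

In both cases, truthful reporting fails to be a $4\epsilon$-BNE for every $\epsilon<1/4$.
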